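# Graver's decomposition theorem for probability measures, and sharp entropy inequalities for separable log-concave measures

Claude

*Autonomous unpublished manuscript*

Graver proved that the difference of two feasible points of an integer program is a sum, without cancellation, of vectors from one finite test set. We extend this theorem from two points to any two finitely supported probability distributions. The distributions can be coupled, and the random difference decomposed, so that the entropies of all partial sums are bounded below by a single additive set function, with equality at both ends.

If the second distribution is separable log-concave, it follows that any finite relative entropy with respect to it can be divided among the test vectors. We prove this for both integer and linear programs. It yields inequalities of Shearer type for such distributions, with the best constant for every weighted finite family of subgroups or subspaces. In particular, suppose that an integer program has $N$ pairs of test vectors and a finite number $F\ge2$ of feasible points. Then, from any feasible start, the heat-bath walk along the test vectors is within $\varepsilon$ of uniform after $N\log(\log F/(2\varepsilon^2))$ steps.

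## 0. Introduction

Our aim is to strengthen the theorem on which Graver [13] based his account of improvement algorithms. For a given constraint matrix he constructed a finite set $I$, now called the Graver basis. Write $I=\{\pm t_1,\dots,\pm t_N\}$. Any two feasible integer points satisfy
$$y=x+\alpha_1t_1+\dots+\alpha_Nt_N,$$
where the $\alpha_i$ are integers and no constraint sees any cancellation among the terms. All partial sums are then feasible, and the gain from $x$ to $y$ is divided among the $t_i$. This is why an improvement process cannot stop short of the optimum. A subset $M\subseteq I$ does the same for linear programs.

The same moves are used to sample feasible points [10]. There the object being improved is a distribution, and its distance from the target is a relative entropy. Can this quantity also be divided among the test vectors? Applying Graver's theorem to one pair of points at a time does not settle the question, since partial sums belonging to different pairs may collide and lose entropy.

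We show that the collisions can be controlled. Any two finitely supported distributions on the feasible integer points admit a coupling $(X,Y)$, a decomposition $Y=X+\sum\alpha_it_i$ without cancellation, and numbers $h_i$ such that
$$H\Big(X+\sum_{i\in T}\alpha_it_i\Big)\ \ge\ H(X)+\sum_{i\in T}h_i\quad\text{for every }T,\qquad \sum_{i=1}^N h_i=H(Y)-H(X).$$
This is Theorem 3.2. For two point masses it is Graver's theorem.

In Section 2 we define entropy test sets and derive their consequences. In Sections 3 and 4 we prove that $I$ and $M$ are entropy test sets for separable log-concave targets. Earlier work is discussed in Section 5.

One small example will accompany the discussion. It is the equation $x_1+2x_2+x_3=\beta$, with a lower and an upper bound on each variable. Here $I$ consists of
$$t_1=(0,1,-2),\quad t_2=(1,0,-1),\quad t_3=(2,-1,0),\quad t_4=(1,-1,1)$$
and their negatives, while $M$ omits $\pm t_4$.

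## 1. Notation and definitions

We keep the notation of [13], but work over the real numbers.

$R,S$: finite subsets of $\mathbf Z^n$ which together span $\mathbf R^n$.

$D$: the solutions of $bx=\beta(b)$ for $b\in R$ and $bx\ge\beta(b)$ for $b\in S$.

$V$: the solutions of $bx=0$ for $b\in R$. We assume $V\neq\{0\}$.

$D_{\mathbf Z},V_{\mathbf Z}$: the integer points of $D$ and $V$.

$\|v\|$: the norm $\sum_{b\in S}|bv|$ on $V$. It is integer-valued on $V_{\mathbf Z}$.

$[k]$: the set $\{1,\dots,k\}$.

$H$: Shannon entropy. Logarithms are natural unless a base is shown.

$\mathrm{KL}(\nu\|\pi)$: the relative entropy $\int\log(d\nu/d\pi)\,d\nu$, which is $\infty$ unless $\nu\ll\pi$. In $H$ and $\mathrm{KL}$, a random vector stands for its law.

As in [13], a statement containing "(integral)" or $V_{(\mathbf Z)}$ has a real reading and an integral reading. A *block* is a linear subspace of $V$ in the real reading, and a subgroup of $V_{\mathbf Z}$ in the integral one. For a block $L$, the image of a measure $\nu$ in $V_{(\mathbf Z)}/L$ is written $\nu/L$.

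**1.1. Definition.** A sum $\sum v_i$ in $V$ is *conformal* if $\|\sum v_i\|=\sum\|v_i\|$. Equivalently, for each $b\in S$, no two of the numbers $bv_i$ have opposite signs.

**1.2. Definition.** $I$ is the set of nonzero vectors of $V_{\mathbf Z}$ which are not conformal sums of two nonzero vectors of $V_{\mathbf Z}$. $M$ is the set of primitive vectors $v\in V_{\mathbf Z}$ whose support $\{b\in S:bv\ne0\}$ is minimal among the supports of nonzero vectors of $V$.

**1.3. Theorem** (Graver [13, 3.12, 4.4, 4.5]). *$I$ is finite and contains $M$. Every $w\in V_{\mathbf Z}$ is a conformal sum of rational multiples of vectors of $M$, and also a conformal sum of integer multiples of vectors of $I$.*

Whenever we use $I$ or $M$ as a list, we take one vector from each pair $\pm t$.

**1.4. Definition.** A probability measure on $V_{(\mathbf Z)}$ is *separable log-concave* if its density with respect to Lebesgue (counting) measure is $e^{-f}$, where
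$$f(x)=\sum_{b\in S}f_b(bx)$$
and each $f_b:\mathbf R\to\mathbf R\cup\{\infty\}$ is convex.

After translating a feasible point to the origin, we may regard $D_{(\mathbf Z)}$ as a subset of $V_{(\mathbf Z)}$. If $D_{\mathbf Z}$ is finite, its uniform distribution is separable log-concave. So is the distribution on $D_{\mathbf Z}$ proportional to $e^{gx}$, for any gain function $g$, since the functionals in $S$ span the dual of $V$. The same holds for $D$ when it is bounded and has interior points in $V$.

We use the following standard properties of relative entropy [20].

- It is nonnegative and convex, and it is lower semicontinuous under weak convergence of both arguments.
- It does not increase when one map is applied to both measures.
- For bounded measurable $u$, we have $\int u\,d\nu\le \mathrm{KL}(\nu\|\pi)+\log\int e^u\,d\pi$ (Gibbs' inequality).
- The total variation distance of $\nu$ and $\pi$ is at most $(\mathrm{KL}(\nu\|\pi)/2)^{1/2}$ (Pinsker's inequality).

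We also need three results from analysis.

**1.5. Kantorovich duality** [23, Theorem 5.10]. *Let two probability measures on compact metric spaces be given, together with a continuous function $c(p,q)$ on the product. Then there are a coupling $\gamma$ and continuous functions $\varphi,\psi$ such that*
$$\varphi(p)=\min_q\,(c(p,q)-\psi(q)),\qquad \psi(q)=\min_p\,(c(p,q)-\varphi(p)),$$
*and $\varphi(p)+\psi(q)=c(p,q)$ for $\gamma$-almost all $(p,q)$.*

**1.6. Alexandrov's theorem** [23, Theorem 14.25]. *Let $\Phi$ be finite and convex on an open convex subset of $\mathbf R^N$. At almost every $u$ it is differentiable, and there is a symmetric positive semidefinite matrix $J$ with*
$$\nabla\Phi(u')=\nabla\Phi(u)+J(u'-u)+o(|u'-u|)$$
*as $u'\to u$ through points of differentiability.*

**1.7. The area formula** [1, Section 5.5]. *Let $\tau$ be a Borel map into $\mathbf R^N$ which is injective on a Borel set $E\subseteq\mathbf R^N$ and approximately differentiable at each point of $E$. Then $\operatorname{vol}\tau(E)=\int_E|\det\nabla\tau|$.*

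The expansion in 1.6 implies that $\nabla\Phi$ is approximately differentiable at $u$.

## 2. Entropy test sets and random procedures

In this section $t_1,\dots,t_N$ is any list of nonzero vectors of $V_{(\mathbf Z)}$. Given $X\in V$ and $\alpha\in\mathbf R^N$, we write
$$Z_T=X+\sum_{i\in T}\alpha_it_i\qquad(T\subseteq[N]).$$

**2.1. Definition.** Let $\nu,\pi$ be probability measures on $V$ with $\mathrm{KL}(\nu\|\pi)<\infty$. A *division* of $(\nu,\pi)$ consists of a random pair $(X,\alpha)$ and constants $e_1,\dots,e_N$ such that:

(1) $X$ has law $\nu$, and $Z_{[N]}$ has law $\pi$;

(2) the sum $\sum\alpha_it_i$ is almost surely conformal;

(3) $\sum_i e_i=\mathrm{KL}(\nu\|\pi)$, and $\mathrm{KL}(Z_T\|\pi)\le\sum_{i\notin T}e_i$ for every $T\subseteq[N]$.

The division is *integral* if $\alpha\in\mathbf Z^N$ almost surely. The list is an *(integral) entropy test set* if $(\nu,\pi)$ has an (integral) division whenever $\pi$ is separable log-concave on $V_{(\mathbf Z)}$ and $\mathrm{KL}(\nu\|\pi)<\infty$.

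Taking $T=[N]\setminus\{i\}$ in (3) shows that $e_i\ge0$.

For the rest of the section, assume that the list is an (integral) entropy test set and that $\pi$ is separable log-concave on $V_{(\mathbf Z)}$. Fix finitely many blocks $L_j$ with weights $\theta_j>0$, and put
$$\eta=\max_{i\in[N]}\ \sum_{j:\ t_i\notin L_j}\theta_j .$$

**2.2. Proposition.** *If $\mathrm{KL}(\nu\|\pi)<\infty$, then*
$$\sum_j\theta_j\,\mathrm{KL}(\nu/L_j\,\|\,\pi/L_j)\ \le\ \eta\,\mathrm{KL}(\nu\|\pi).\tag{$*$}$$

**Proof.** Take an (integral) division and let $T_j=\{i:t_i\in L_j\}$. Since $Z_{T_j}-X\in L_j$, the image of $Z_{T_j}$ modulo $L_j$ has law $\nu/L_j$. Hence
$$\mathrm{KL}(\nu/L_j\|\pi/L_j)\le \mathrm{KL}(Z_{T_j}\|\pi)\le\sum_{i:\,t_i\notin L_j}e_i .$$
Multiply by $\theta_j$ and add. Each $e_i$ is nonnegative and receives a coefficient of at most $\eta$. ∎

The next statement follows by the duality of Carlen and Cordero-Erausquin [5].

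**2.3. Proposition.** *Suppose $\eta\le1$. If each $g_j\ge0$ is $\pi$-integrable and constant on the cosets of $L_j$, then*
$$\int\prod_j g_j^{\theta_j}\,d\pi\le\prod_j\Big(\int g_j\,d\pi\Big)^{\theta_j}.$$

**Proof.** First let each $\log g_j$ be bounded. Call the left side $a$, and let $\nu=a^{-1}\prod g_j^{\theta_j}\,\pi$. Gibbs' inequality on each quotient, followed by $(*)$, gives
$$\log a=\sum_j\theta_j\int\log g_j\,d\nu-\mathrm{KL}(\nu\|\pi)\le\sum_j\theta_j\log\int g_j\,d\pi .$$
In general, apply this to $\min(g_j,k)+1/k$ and use Fatou's lemma as $k\to\infty$. ∎

**2.4. Definition.** Suppose $\sum\theta_j=1$. One step of the *heat-bath procedure* chooses $j$ with probability $\theta_j$. It then replaces the current point $x$ by a sample from $\pi$ conditioned on $x+L_j$.

**2.5. Proposition.** *Let $\nu_k$ be the law after $k$ steps of the heat-bath procedure. If $\mathrm{KL}(\nu_0\|\pi)<\infty$, then $\mathrm{KL}(\nu_k\|\pi)\le\eta^k\,\mathrm{KL}(\nu_0\|\pi)$.*

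**Proof.** A step with block $L_j$ turns $\nu$ into the measure whose density with respect to $\pi$ is $d(\nu/L_j)/d(\pi/L_j)$. Its relative entropy is $\mathrm{KL}(\nu/L_j\|\pi/L_j)$. Now use convexity and $(*)$. ∎

## 3. The universal integral test set

From now on $t_1,\dots,t_N$ is the list $I$. For $m\in\mathbf Z^N$ let $\sigma(m)=\sum m_it_i$, and let $m_T$ be $m$ with the coordinates outside $T$ set to zero. Put $C=\sum_{t_i\in M}\|t_i\|$, and define the *length*
$$\ell(m)=C\sum_{i=1}^N|m_i|\,\|t_i\|+\sum_{t_i\notin M}|m_i| .$$
We call $m$ *shortest* if it has least length among the vectors with the same image under $\sigma$. The second term of $\ell$ is there for use in Section 4.

**3.1. Lemma.** *The map $\sigma$ is onto $V_{\mathbf Z}$. If $m$ is shortest, then $\sum m_it_i$ is conformal and $\sum_{t_i\notin M}|m_i|<C$.*

**Proof.** Let $w\in V_{\mathbf Z}$. Write it as a conformal sum of multiples of vectors of $M$, and round the coefficients toward zero. The remainder $w'$ lies in $V_{\mathbf Z}$ and has $\|w'\|<C$. The norms of the rounded terms add up to $\|w\|-\|w'\|$. Now decompose $w'$ conformally over $I$. This uses at most $\|w'\|$ vectors, counted with multiplicity. Thus $w$ has a preimage of length less than $C(\|w\|+1)$.

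For any preimage $m$, the integer $\sum|m_i|\,\|t_i\|$ is at least $\|w\|$. For a shortest one it must therefore equal $\|w\|$, and the second term of $\ell(m)$ must be less than $C$. ∎

**3.2. Theorem.** *Let $\mu$ and $\mu'$ be finitely supported probability measures on $V_{\mathbf Z}$. There are a random pair $(X,\alpha)\in V_{\mathbf Z}\times\mathbf Z^N$, taking finitely many values, and real numbers $h_1,\dots,h_N$ such that:*

(1) *$X$ has law $\mu$, and $Z_{[N]}$ has law $\mu'$;*

(2) *$\sum\alpha_it_i$ is conformal, and $\sum_{t_i\notin M}|\alpha_i|<C$;*

(3) *$\sum_ih_i=H(\mu')-H(\mu)$, and $H(Z_T)\ge H(\mu)+\sum_{i\in T}h_i$ for every $T\subseteq[N]$.*

The plan is to attach to each lattice point a cube with one axis for each test vector, and to transport the thickened measures optimally. The cost is a sum over the axes, so two routes which meet can be exchanged free of charge. We use this to show that routes do not meet.

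**Proof.** *Step 1: the transport.* Let $A,B$ be the supports of $\mu,\mu'$, and let $Q=[0,1]^N$. On $V_{\mathbf Z}\times Q$, volume means counting measure times Lebesgue measure. Give $A\times Q$ the density $\mu(x)$ and $B\times Q$ the density $\mu'(y)$.

A *route* is a triple $(p,m,q)$ with $p=(x,u)\in A\times Q$, $q=(y,v)\in B\times Q$, $m\in\mathbf Z^N$ and $\sigma(m)=y-x$. Its *cost* is
$$\kappa\,\ell(m)+\tfrac12|m+v-u|^2,$$
where $|\cdot|$ is the Euclidean norm. Only finitely many shortest $m$ occur in routes. Choose $\kappa$ larger than every value of $\frac12|m+v-u|^2$ for these $m$ and $u,v\in Q$. Lengths are integers, so every cheapest route from $p$ to $q$ uses a shortest $m$. The least cost $c(p,q)$ is thus a minimum of finitely many continuous functions.

Take $\gamma,\varphi,\psi$ from 1.5. Every route $(p,m,q)$ costs at least $\varphi(p)+\psi(q)$. Call it *tight* if equality holds. A tight route is cheapest, so its $m$ is shortest. Put
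$$\Phi_x(u)=\tfrac12|u|^2-\varphi(x,u),\qquad \Psi_y(v)=\tfrac12|v|^2-\psi(y,v).$$
On expanding the square in the cost, we see that $\Phi_x$ is a supremum of affine functions with slopes $m+v$, and that $\Psi_y$ is a supremum of affine functions with slopes $u-m$. Both are therefore convex, and every tight route satisfies
$$m+v\in\partial\Phi_x(u),\qquad u-m\in\partial\Psi_y(v).\tag{a}$$

Both marginals of $\gamma$ have densities. Hence, for $\gamma$-almost every $(p,q)$:

- there is a tight route $(p,m,q)$;
- $u$ and $v$ lie in $(0,1)^N$;
- $\Phi_x$ satisfies 1.6 at $u$, with a matrix $J=J(p)$;
- $\Psi_y$ is differentiable at $v$.

By (a), $m$ and $v$ are then the integer and fractional parts of $\nabla\Phi_x(u)$. So $m$ and $q$ are Borel functions of $p$, and the four properties hold on a Borel set $\Omega\subseteq A\times Q$ of full measure. We use $\Omega$, with density $\mu(x)$, as our probability space, and set $X=x$ and $\alpha=m$. Statement (1) holds by construction, and (2) follows from Lemma 3.1.

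*Step 2: partial transports are injective.* For $T\subseteq[N]$ and $p\in\Omega$, define
$$\tau_T(p)=\big(x+\sigma(m_T),\ v_T+u_{T^c}\big)\in V_{\mathbf Z}\times Q .$$
Its first component is $Z_T$. Suppose that $\tau_T(p)=\tau_T(p')$, and let $(p,m,q)$ and $(p',m',q')$ be the tight routes of these points. Then
$$x+\sigma(m_T)=x'+\sigma(m'_T),\qquad v_T=v'_T,\qquad u_{T^c}=u'_{T^c}.$$
The first equation shows that
$$(p,\ m_T+m'_{T^c},\ q')\qquad\text{and}\qquad(p',\ m'_T+m_{T^c},\ q)$$
are routes. The cost of a route is a sum of one term for each $i\in[N]$. By the other two equations, the first new route has the terms of $(p,m,q)$ for $i\in T$ and those of $(p',m',q')$ for $i\notin T$. The second has the remaining terms. Their total cost is therefore $\varphi(p)+\varphi(p')+\psi(q)+\psi(q')$, and so both are tight.

Write $m''=m'_T+m_{T^c}$. The tight routes $(p,m,q)$ and $(p',m'',q)$ both end at $q$, so (a) gives
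$$u-m=\nabla\Psi_y(v)=u'-m''.$$
Since $u,u'\in(0,1)^N$, we get $u=u'$ and $m=m''$. Then $x=y-\sigma(m)=x'$. Thus $\tau_T$ is injective on $\Omega$.

*Step 3: volumes.* Let $J_T$ be the principal submatrix of $J$ on $T$, with $\det J_\emptyset=1$. Split $\Omega$ into the finitely many pieces on which $x$ and $m$ are constant. On such a piece, the second component of $\tau_T$ is
$$u\mapsto(\nabla\Phi_x(u)-m)_T+u_{T^c}.$$
Its derivative is block triangular, with determinant $\det J_T\ge0$. By 1.7 and Step 2,
$$\operatorname{vol}\tau_T(E)=\int_E\det J_T\qquad\text{for every Borel set }E\subseteq\Omega.\tag{b}$$

The map $\tau_{[N]}:p\mapsto q$ is injective, and it carries the density $\mu(x)$ to the density $\mu'(y)$. So (b) gives
$$\det J=\mu(X)/\mu'(Z_{[N]})\quad\text{almost surely.}\tag{c}$$
In particular, $J$ is almost surely positive definite.

For general $T$, the image of the event $\{Z_T=z\}$ under $\tau_T$ lies in $\{z\}\times Q$, which has volume one. By (b), $\det J_T$ is integrable. Moreover, if $\mu_T$ denotes the law of $Z_T$, then
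$$\mathbf E\left[\frac{\mu_T(Z_T)\det J_T}{\mu(X)}\right]=\sum_z\mu_T(z)\int_{\{Z_T=z\}}\det J_T\ \le\ 1 .$$
Jensen's inequality now yields
$$\mathbf E\log\det J_T\le H(Z_T)-H(\mu).\tag{d}$$

*Step 4: the numbers $h_i$.* For $i\in T$, the Schur complement formula gives
$$\frac{\det J_{T\cap[i]}}{\det J_{T\cap[i-1]}}=\min\{\xi^{\top}J\xi:\ \xi_i=1,\ \xi_j=0\text{ for }j\notin T\cap[i]\}.$$
Let $d_i$ be this quotient for $T=[N]$. Shrinking $T$ can only increase the minimum. Multiplying over $i\in T$, we obtain
$$\det J_T\ge\prod_{i\in T}d_i,\qquad \det J=\prod_{i=1}^Nd_i .$$
The positive part of $\log d_i$ is integrable, because $d_i\le\det J_{\{i\}}$. The sum of the $\log d_i$ is bounded, by (c). Hence each $\log d_i$ is integrable. Put $h_i=\mathbf E\log d_i$. The equation in (3) follows from (c), and the inequalities follow from (d). ∎

To pass to relative entropy we use the superadditivity of separable convex functions along conformal sums, as in [17].

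**3.3. Lemma.** *Let $\pi$ be separable log-concave on $V_{\mathbf Z}$ with finite support, and let $\mathrm{KL}(\nu\|\pi)<\infty$. Then $(\nu,\pi)$ has an integral division along $I$ with $\sum_{t_i\notin M}|\alpha_i|<C$.*

**Proof.** Write $\pi=e^{-f}$ as in 1.4, and apply Theorem 3.2 with $\mu=\nu$ and $\mu'=\pi$. Each $bZ_T$ lies between $bX$ and $bZ_{[N]}$, so $f(Z_T)$ is finite.

When $rs\ge0$ and the values involved are finite, convexity gives
$$f_b(a+r)-f_b(a)\le f_b(a+s+r)-f_b(a+s).$$
For $i\in T$, use this with $a=bZ_{T\cap[i-1]}$, $r=\alpha_i\,bt_i$ and $s=bZ_{[i-1]}-a$. Conformality ensures that $rs\ge0$. Summing over $b\in S$, we get
$$f(Z_{T\cap[i]})-f(Z_{T\cap[i-1]})\le f(Z_{[i]})-f(Z_{[i-1]}).$$
Let $k_i$ be the expectation of the right side. Then $\mathbf Ef(Z_T)\le\mathbf Ef(X)+\sum_{i\in T}k_i$, with equality for $T=[N]$. Setting $e_i=h_i-k_i$, we find
$$\mathrm{KL}(Z_T\|\pi)=\mathbf Ef(Z_T)-H(Z_T)\le \mathrm{KL}(\nu\|\pi)-\sum_{i\in T}e_i .$$
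For $T=[N]$ equality holds and the left side is zero. This proves 2.1 (3). ∎

**3.4. Lemma.** *Let $\pi_k\to\pi$ weakly on $V$, and let $A_1\supseteq A_2\supseteq\cdots$ be closed subsets of $\mathbf R^N$ with intersection $A$. Suppose that, for each $k$, every pair $(\nu,\pi_k)$ of finite relative entropy has a division with $\alpha\in A_k$ almost surely. Then every pair $(\nu,\pi)$ of finite relative entropy has a division with $\alpha\in A$ almost surely.*

**Proof.** First suppose that we have $\nu_k\to\nu$ weakly, with $\mathrm{KL}(\nu_k\|\pi_k)\to \mathrm{KL}(\nu\|\pi)<\infty$. Take divisions of the pairs $(\nu_k,\pi_k)$. Conformality gives $|\alpha_i|\,\|t_i\|\le\|X\|+\|Z_{[N]}\|$, so the laws of $(X,\alpha)$ form a tight family. The $e_i$ are nonnegative and have bounded sums. Pass to a subsequence along which these laws and numbers converge.

Conformality and membership in each $A_k$ are closed conditions on $\alpha$, so they hold in the limit. Each $Z_T$ is a continuous function of $(X,\alpha)$. Hence 2.1 (1) holds in the limit, and so does 2.1 (3), by lower semicontinuity.

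Next let $\nu=r\pi$, where $r$ is continuous and $\log r$ is bounded. The measures $\nu_k=r\pi_k/\int r\,d\pi_k$ have the properties just assumed. So $(\nu,\pi)$ has a division with $\alpha\in A$.

Finally, let $\nu=r\pi$ be any measure of finite relative entropy. Truncate $r$ to the interval $[1/k,k]$, obtaining $r_k$. By dominated convergence, $r_k\to r$ and $r_k\log r_k\to r\log r$ in $L^1(\pi)$. The same remains true if each $r_k$ is replaced by a sufficiently close continuous function with values in $[1/k,k]$. Normalize these functions. The resulting measures have divisions with $\alpha\in A$, and the first argument applies to them with $\pi$ and $A$ in place of $\pi_k$ and $A_k$. ∎

**3.5. Theorem.** *$I$ is an integral entropy test set. For every weighted finite family of subgroups, the number $\eta$ computed from $I$ is the least constant for which $(*)$ holds for all separable log-concave $\pi$ on $V_{\mathbf Z}$ and all $\nu$ of finite relative entropy.*

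**Proof.** For large $k$, let $\pi_k$ be $\pi$ conditioned on $|bx|\le k$ for all $b\in S$. This measure is separable log-concave and has finite support. Apply Lemmas 3.3 and 3.4 with $A_k=\mathbf Z^N$. This proves the first statement, and $(*)$ follows from Proposition 2.2.

Now let $t\in I$ attain the maximum defining $\eta$. The only $x\in V_{\mathbf Z}$ with $bx$ between $0$ and $bt$ for all $b\in S$ are $0$ and $t$. So the uniform measure $\pi$ on $\{0,t\}$ is separable log-concave. Let $\nu$ be the point mass at $0$. Then $\mathrm{KL}(\nu\|\pi)=\log2$, while $\mathrm{KL}(\nu/L\|\pi/L)$ is $\log 2$ if $t\notin L$ and is $0$ otherwise. Thus $(*)$ is an equality. ∎

By the *line procedure* we mean the heat-bath procedure with blocks $\mathbf Zt_i$ and weights $1/N$. For it, $\eta\le1-1/N$. Distances below are in total variation.

**3.6. Corollary.** *Let $0<\varepsilon<1$, and let $D_{\mathbf Z}$ have a finite number $F\ge2$ of points. Start the line procedure at any $x\in D_{\mathbf Z}$.*

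(1) *If $\pi$ is uniform on $D_{\mathbf Z}$, the law after $k$ steps is within $\varepsilon$ of $\pi$ whenever*
$$k\ge N\log\frac{\log F}{2\varepsilon^2}.$$

(2) *Let $g\in\mathbf Z^n$, $\Gamma=\max_{y\in D_{\mathbf Z}}gy-gx$ and $\lambda=\log(F/\varepsilon)$. If $\pi(y)$ is proportional to $e^{\lambda gy}$ on $D_{\mathbf Z}$, the law after $k$ steps is within $2\varepsilon$ of the uniform distribution on the optimal points whenever*
$$k\ge N\log\frac{\lambda(\Gamma+1)}{2\varepsilon^2}.$$

**Proof.** The initial relative entropy is $\log(1/\pi(x))$. This equals $\log F$ in (1), and it is at most $\lambda\Gamma+\log F\le\lambda(\Gamma+1)$ in (2). Proposition 2.5 and Pinsker's inequality put the law within $\varepsilon$ of $\pi$. In (2), $\pi$ is constant on the optimal points and gives the others total mass at most $Fe^{-\lambda}=\varepsilon$. ∎

Part (2) is a random counterpart of Graver's convergence theorem [13, 2.8]. The procedure spreads almost evenly over all the optimal points, and it needs no cooling schedule.

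**3.7. Corollary.** *Let $P$ be the set of $0$–$1$ solutions of a system of integer linear equations, and let $\emptyset\ne A\subseteq P$. At least $|A|\log_2(|P|/|A|)$ edges of the polytope $\operatorname{conv}P$ join $A$ to $P\setminus A$.*

**Proof.** Let $S$ consist of the unit vectors and their negatives. Let $\pi$ and $\nu$ be uniform on $P$ and $A$. For the blocks $\mathbf Zt_i$ with weights one, $(*)$ can be rearranged as
$$\log\frac{|P|}{|A|}\le\frac1{|A|}\sum_{x\in A}\sum_{i=1}^N\log\frac{|P\cap(x+\mathbf Zt_i)|}{|A\cap(x+\mathbf Zt_i)|}.$$
A line contains at most two points of $P$. So a term on the right is $\log2$ if one of $x\pm t_i$ is a point $y\in P\setminus A$, and it is zero otherwise. In the first case $y-x\in I$, so the smallest face of the cube containing $x$ and $y$ contains no third point of $P$. Hence $xy$ is an edge of $\operatorname{conv}P$. Different terms give different edges. ∎

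Consider our example with $\beta=2$ and $0\le x_i\le2$. There are four feasible points. Let $X=(0,1,0)$, and let $Z_{[4]}$ be uniform on the four points. The difference is $0$, $-t_1$, $t_3$ or $t_4$. If $T$ contains one, two or three of the indices $1,3,4$, then $Z_T$ has entropy $0.81\ldots$, $1.5$ or $2$ bits. Theorem 3.2 (3) holds with $h_2=0$ and $h_1=h_3=h_4=\frac23$ bit.

## 4. The universal test set

We reach the real case by refining the lattice. The vectors of $I\setminus M$ are used only a bounded number of times, so they disappear in the limit.

**4.1. Theorem.** *$M$ is an entropy test set. For every weighted finite family of subspaces, the number $\eta$ computed from $M$ is the least constant for which $(*)$ holds for all separable log-concave $\pi$ on $V$ and all $\nu$ of finite relative entropy.*

**Proof.** Let $\pi$ have density $e^{-f}$, and suppose first that the convex set $\{f<\infty\}$ is bounded. Then $e^{-f}$ is bounded, and it is continuous off the boundary of that set, which has measure zero. For large $k$, let $\pi_k$ be the probability measure on $k^{-1}V_{\mathbf Z}$ proportional to $e^{-f}$. By convergence of Riemann sums, $\pi_k\to\pi$ weakly.

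Apply Lemma 3.3 after scaling by $k$. Every pair $(\nu,\pi_k)$ of finite relative entropy has a division along $I$ with $\alpha$ in
$$A_k=\Big\{\alpha:\ \sum_{t_i\notin M}|\alpha_i|\le C/k\Big\}.$$
By Lemma 3.4, every pair $(\nu,\pi)$ of finite relative entropy has a division along $I$ in which $\alpha_i=0$ for all $t_i\notin M$. For general $\pi$, condition on $|bx|\le k$ for all $b\in S$ and apply Lemma 3.4 again. This gives the same conclusion.

For $T=\{i:t_i\notin M\}$ we now have $Z_T=X$. Condition 2.1 (3) gives $\sum_ie_i\le\sum_{i\notin T}e_i$, so $e_i=0$ for $i\in T$. Deleting these indices leaves a division along $M$. This proves the first statement, and hence $(*)$.

Let $t\in M$ attain the maximum defining $\eta$, and choose $b_0\in S$ with $b_0t\neq0$. By minimality, the $b\in S$ with $bt=0$ vanish simultaneously on $V$ only along $\mathbf Rt$. Therefore
$$\{x\in V:\ |b_0x|\le1,\ \ |bx|\le1/k\text{ for all }b\in S\text{ with }bt=0\}$$
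is a bounded cylinder which shrinks to a segment of $\mathbf Rt$. Let $\pi_k$ be uniform on this cylinder, and let $\nu_k$ be uniform on the half where $b_0x>0$. Then $\mathrm{KL}(\nu_k\|\pi_k)=\log2$.

The weak limits are uniform on the segment and on half of it. If $t\notin L$, the quotient map is injective on the segment, so $\liminf \mathrm{KL}(\nu_k/L\|\pi_k/L)\ge\log2$. No constant smaller than $\eta$ can therefore satisfy $(*)$. ∎

The example shows how the two cases differ. Let $\pi$ be separable log-concave and let $K=\mathrm{KL}(\nu\|\pi)$ be finite. Write $K[s]$ for the relative entropy between the laws of a statistic $s$ under $\nu$ and $\pi$. The lines parallel to $t_1,t_2,t_3,t_4$ are the level sets of $x_1$, $x_2$, $x_3$ and $x_1-x_3$. For real variables, Theorem 4.1 gives
$$K[x_1]+K[x_2]+K[x_3]\le2K .$$
This fails for integer variables. With $\beta=2$ and $0\le x_i\le1$, the feasible points are $(1,0,1)$ and $(0,1,0)$, and each term on the left equals $K$. Theorem 3.5 supplies the integral inequality, in which the fourth test vector appears:
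$$K[x_1]+K[x_2]+K[x_3]+K[x_1-x_3]\le3K .$$

## 5. Conclusions and comments

Earlier refinements of Graver's theorem concern one pair of points or one improving sequence. Sebő [21] showed that $2d-2$ distinct test vectors suffice in a conformal decomposition when $d=\dim V\ge2$. Murota, Saito and Weismantel [17] extended the optimality criterion to separable convex objectives. De Loera, Hemmecke and Lee [8] bounded the number of steepest-descent steps by $|I|$. Theorem 3.2 adds control of how the decompositions of all the pairs fit together. It does not lower the number of terms in a single decomposition.

The closest earlier work on the random side concerns the heat-bath walk of Diaconis and Sturmfels [10], which is irreducible along $I$ by Graver's theorem. Windisch [24] showed that walks with unit steps mix slowly as the right-hand side grows. Stanley and Windisch [22] bounded the second eigenvalue of the heat-bath walk for uniform targets and "augmenting" sets of moves, and obtained expanders in fixed dimension under conditions on the moves. Propositions 2.2 and 2.5, with Theorem 3.5, apply to every matrix, every right-hand side and every separable log-concave target. They also control entropy. The usual passage from an eigenvalue bound to a mixing time costs a factor $\log F$, where Corollary 3.6 has $\log\log F$.

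When $V=\mathbf R^n$ and $S$ consists of the unit vectors, $\pi$ is a product measure. For coordinate blocks, Propositions 2.2 and 2.3 then reduce to the fractional form of Shearer's inequality [15] and to Finner's inequality [11]. Inequalities of this kind for certain dependent measures, including Gaussian ones, are proved by a curvature method in [4].

Corollary 3.7 extends the edge-isoperimetric inequality of the cube. For $|A|\le|P|/2$ it gives at least $|A|$ edges, the bound conjectured by Mihail and Vazirani for all $0$–$1$ polytopes. That conjecture is false in general [25]. It was known for perfect matching polytopes [14] and for binary matrices with fixed margins [12], both of which are of the form treated here.

The proof of Theorem 3.2 borrows from mass transport. Gradient maps go back to Brenier [3], and their periodic version to Cordero-Erausquin [7]. Combining their Jacobians with determinant inequalities is the method of McCann [16] and Barthe [2]. Entropy along discrete geodesics was studied on the cube by Ollivier and Villani [18]. What we add is the choice of one axis per test vector, a cost which forces conformality, and the exchange argument of Step 2.

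Our step counts are polynomial in the size of the input only when $N$ is. This is the case for $n$-fold programs with fixed blocks, such as three-way tables with line sums and two fixed sides, and there $I$ can be computed in polynomial time [9]. For two-way tables with both sides large, $N$ is exponential. The recent algorithms for those tables [6, 19] are not implied by our results.
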